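# A THEORY FOR FIRST ORDER TEXTURE DISCRIMINATION: THE HISTOGRAM REPRESENTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A texture is often described by filtering it into a few frequency channels and keeping the histogram of each channel. This description records neither the positions of the coefficients nor the relations between channels. We prove that, for almost every bank of $3d+3$ convolution filters, the exact histograms of the unsubsampled channels determine *every* real signal on a $d$-dimensional periodic grid, up to a translation. The number of filters does not depend on the number $N$ of pixels, whereas earlier bounds grow linearly with $N$. A single bank, with infinite but arbitrarily small tails, works for all periods at once, and no bank of $d+1$ filters does. In two dimensions one can use a random perturbation of the nine detail filters of a three-level wavelet decomposition. For $p\times p$ images with $p\ge5$ prime, the least number of filters is exactly three. The representation is computed with $O(N\log N)$ operations and is bi-Lipschitz, with a lower constant that depends on the grid. Completeness does not extend to all stationary random textures.

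## 1. Introduction

Two samples of a texture are recognized as alike although their pixels do not match. A vision algorithm must therefore discard position while keeping whatever separates one texture from another. Julesz proposed two ways of doing so. The first compares the joint statistics of a few pixels [12]. The second uses only the first order statistics of local elements called *textons* [13]. When he introduced the wavelet representation, Mallat [15] identified textons with wavelets and discriminated textures by the first order statistics of the detail signals. He also pointed to the lack of a statistical model combining the different channels.

This raises a basic question: how much information is lost when the channels are *not* combined? Heeger and Bergen [11] synthesized convincing textures from channel histograms. Portilla and Simoncelli [18] showed that these histograms miss visible structures in practice, and added joint statistics. Zhu, Wu and Mumford [19] observed that the histograms of all linear filters characterize a texture. For images of $N$ pixels, recent work on group invariants [1, 6, 9] gives complete descriptions with a number of filters proportional to $N$. A wavelet decomposition has far fewer channels.

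We will show that for periodic signals a bounded number of channels loses nothing except the position of the origin. Nine generic filters suffice for images of any size, and three suffice for square images of prime side. There is no assumption on the grey levels or on the spectrum of the image.

The proof connects the two proposals of Julesz. From two real signals with the same histograms in $K$ generic channels, we build two *rational* signals with the same correlations up to order $K$. Real signals are not determined by correlations of bounded order, but rational signals are [7, 10, 17]. We first define the representation and state its properties. We then describe the geometry behind the proof, treat all periods simultaneously, and establish the limits of the result. Finally we compare the representation with other invariants. Complete proofs are in the appendices.

## 2. The histogram representation

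### 2.1. Characterization and modeling

A signal is a function on the periodic grid
$$\Gamma=\mathbf Z/N_1\times\dots\times\mathbf Z/N_d,\qquad N=N_1\cdots N_d .$$
Signals and filters are real unless we say otherwise. Let $\hat\Gamma$ be the group of characters of $\Gamma$. We write
$$x(n)=\sum_{\chi\in\hat\Gamma}\hat x(\chi)\chi(n),\qquad G(\chi)=\sum_{n\in\Gamma}g(n)\overline{\chi(n)}$$
for the Fourier expansion of a signal $x$ and the transfer function of a filter $g$. Thus
$$(g*x)(n)=\sum_\chi G(\chi)\,\hat x(\chi)\,\chi(n).\tag{1}$$

The *histogram* of $g*x$ is the list of its $N$ values, with multiplicities and without order. The *histogram representation* associated with a bank $g_1,\dots,g_K$ consists of the $K$ separate histograms of the signals $g_k*x$. It does not change when $x$ is translated. We call the bank *complete* if two signals with the same representation always satisfy $x'(n)=x(n+a)$ for some $a\in\Gamma$.

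The channels are not subsampled. In an orthonormal wavelet representation, a channel with $L$ distinct coefficients can be rearranged in $L!$ ways, and each rearrangement gives a different image with the same histograms. Since an image has at most $N$ translates, some redundancy is needed.

We call a bank *generic* if its $KN$ coefficients are algebraically independent over $\mathbf Q$. Equivalently, the numbers $G_k(\chi)$ are algebraically independent over the field $\overline{\mathbf Q}$ of algebraic numbers. Almost every bank is generic, since the others lie on countably many hypersurfaces.

The correlation of order $m$ of a signal is the function
$$(t_1,\dots,t_m)\mapsto\sum_n x(n+t_1)\cdots x(n+t_m).$$
Two signals have the same correlation of order $m$ if and only if
$$\hat x(\chi_1)\cdots\hat x(\chi_m)=\hat x'(\chi_1)\cdots\hat x'(\chi_m)\quad\text{whenever }\chi_1\cdots\chi_m=1.\tag{2}$$
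Let $r(\Gamma)$ be the least integer such that any two *rational valued* signals with the same correlations of orders $1,\dots,r(\Gamma)$ are translates.

**Theorem 1**

*If $K\ge\max(3,r(\Gamma))$, every generic bank of $K$ filters on $\Gamma$ is complete. This remains true for complex signals and complex filters.*

The proof is in appendix 1. The same statement would be false with correlations in place of histograms. On $\mathbf Z/N$ with $N\ge3$, the correlations of order less than $N$ of $\cos(2\pi n/N+\varphi)$ do not depend on $\varphi$.

For rational signals, bounded orders are enough. Grünbaum and Moore [10] proved that order six suffices on a cyclic group, and Pebody [17] determined the required order for all finite abelian groups. The bound $3d+3$ also appears in the work of Casper and Orozco [7]. The next theorem is therefore not new, but we prove it in appendix 2 in the form that we need.

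**Theorem 2**

*For every grid, $r(\Gamma)\le3d+3$. If $N$ is a prime power, $r(\Gamma)\le\max(4,2d+1)$. If all the sides equal the same prime, $r(\Gamma)\le\max(3,d+1)$.*

The following numbers of generic filters are thus sufficient, whatever the size of the grid.

| Grid | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| arbitrary sides | 6 | 9 | $3d+3$ |
| sides which are powers of 2 | 4 | 5 | $2d+1$ |
| sides equal to a prime | 3 | 3 | $d+1$ |

### 2.2. Implementation of the histogram representation

A histogram is stored by sorting its values. Let
$$\Phi(x)=\big(\mathrm{sort}(g_1*x),\dots,\mathrm{sort}(g_K*x)\big)\in\mathbf R^{KN}.$$
Fast Fourier transforms and sorting compute $\Phi(x)$ with $O(KN\log N)$ arithmetic operations and comparisons. The natural distance between two signals of unknown position is
$$\rho(x,x')=\min_{a\in\Gamma}\|x'-x(\cdot+a)\|,$$
where the norm is Euclidean.

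**Theorem 3**

*Fix $\Gamma$ and $K\ge\max(3,r(\Gamma))$. All banks outside a proper algebraic hypersurface of $\mathbf R^{KN}$ are complete. For each complete bank there is $\alpha>0$ such that, for all signals $x$ and $x'$,*
$$\alpha\,\rho(x,x')\le\|\Phi(x)-\Phi(x')\|\le\beta\,\rho(x,x'),\qquad\beta^2=\max_\chi\sum_k|G_k(\chi)|^2.\tag{3}$$

On a given grid the filters can therefore have rational coefficients. That completeness implies stability for such sorted representations is due to Balan and Tsoukanis [2]. Appendix 3 includes a short proof.

## 3. From histograms to correlations

For $B\subset\hat\Gamma$, let $\Gamma$ act on $\mathbf C^B$ by
$$(n\cdot v)(\chi)=\chi(n)v(\chi).$$
The invariant subspaces are the coordinate subspaces $\mathbf C^S$ with $S\subset B$. When $u=\hat x$, the orbit of $u$ represents the translates of $x$. By (1), a channel histogram is the projection of this orbit on a line.

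Suppose that $x$ and $x'$ have the same histograms. There are then permutations $P_k$ of $\Gamma$ such that
$$(g_k*x')(n)=(g_k*x)(P_kn).\tag{4}$$
With $u=\hat x$ and $u'=\hat x'$, define
$$E_k=\mathrm{span}\{\,n\cdot u'-(P_kn)\cdot u\ :\ n\in\Gamma\,\}.\tag{5}$$
The two orbits coincide modulo $E_k$, and (4) says that $G_k$ annihilates $E_k$ for the pairing $\sum_\chi G_k(\chi)v(\chi)$.

Large spaces $E_k$ impose many equations on the filters, which contradicts genericity. The main work concerns small spaces. We call a family of subspaces $E_1,\dots,E_K$ of a representation of $\Gamma$ *thin* if
$$\sum_k\dim(E_k\cap W)<\dim W\quad\text{for every invariant subspace }W\ne\{0\}.\tag{6}$$

**Theorem 4**

*Let $u,u'\in\mathbf C^B$, and let $P_1,\dots,P_K$ be permutations of $\Gamma$, with $K\ge2$. Suppose that the spaces (5) form a thin family. Then there exist a set $\Omega\subset\hat\Gamma$ and algebraic numbers $c(\chi)$, $\chi\in\hat\Gamma$, of modulus one such that:*

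*(a) $u'(\chi)=c(\chi)u(\chi)$ for all $\chi\in B$, and $u$ and $u'$ vanish on $B\setminus\Omega$;*

*(b) the signals $z=\sum_{\chi\in\Omega}\chi$ and $z'=\sum_{\chi\in\Omega}c(\chi)\chi$ are rational and have the same correlations of orders $1,\dots,K$.*

The proof, in appendix 4, replaces $\mathbf C^B$ by the complexification of the rational span of the two orbits. This space can be much larger, but the family remains thin in it. A suitable inner product then shows that the moments of the two orbits agree up to order $K$.

## 4. Extension to all periods

We now consider periodic signals on $\mathbf Z^d$, meaning signals invariant under $M\mathbf Z^d$ for some integer $M\ge1$. The filters are summable sequences on $\mathbf Z^d$, and a histogram is the probability distribution of the values over one period. We want filters that are chosen once, without knowing the period.

**Theorem 5**

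*Let $K=3d+3$, let $\psi_1,\dots,\psi_K$ be summable filters, and let $\varepsilon(n)>0$ be a summable sequence. Set*
$$g_k(n)=\psi_k(n)+\varepsilon(n)\xi_k(n),$$
*where the $\xi_k(n)$ are independent and uniform on $[-1,1]$. With probability one, any two periodic signals with the same $K$ histograms are translates.*

*If each $g_k(0)$ is then modified so that $\sum_ng_k(n)=0$, the same conclusion holds with probability one up to an additive constant.*

The proof is in appendix 5. The sequence $\varepsilon$ can be as small and can decay as fast as desired. The next theorem shows which restrictions are necessary.

**Theorem 6**

*(a) For any $d+1$ summable filters, there are two periodic signals which have the same histograms and are not translates.*

*(b) If $p\ge5$ is prime, no bank of two filters on $(\mathbf Z/p)^d$ is complete.*

*(c) No finite bank of finitely supported filters is complete for all periods. No finite bank of summable filters satisfies (3) with the same $\alpha>0$ for all periods.*

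*(d) For any finite bank of summable filters, there are two stationary Gaussian fields with different laws whose channels have the same marginal distributions.*

The proof is in appendix 6. The least number of filters which discriminate all periodic textures therefore lies between $d+2$ and $3d+3$. For signals of prime length $p\ge5$ and for $p\times p$ images, the least number of filters is exactly three.

## 5. Applications of the histogram representation

A separable wavelet decomposition of an image on three levels has nine detail filters. Theorem 5 applies to an arbitrarily small zero-mean random perturbation of these filters. Their first order statistics, taken without subsampling, then determine any periodic texture up to its position and mean brightness. In particular, every joint statistic between these channels is a function of the nine separate histograms.

This does not conflict with the experiments of [18], where histograms are matched approximately. By theorem 6(c), no fixed precision is enough for all image sizes. On periodic images, joint statistics can make information easier to read, although the exact histograms of these nine channels already contain it.

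A second application is signal matching. Theorem 3 converts the comparison of patterns of unknown position into a Euclidean comparison in $\mathbf R^{KN}$, with distortion at most $\beta/\alpha$. Each pattern is coded once, and no search over translations is required. The size of the code is optimal within the factor $K$. Indeed, a continuous complete invariant is injective near a signal with no translational symmetry, so it needs at least $N$ coordinates.

Let us now compare this representation with other complete invariants. Chubb and Yellott [8] showed that a finite image is determined by its dipole histogram, which is a second order statistic taken over all displacements. Dym and Gortler [9], and Cahill, Iverson, Mixon and Packer [6], separate orbits with about $2N$ generic measurements. In [6], each measurement is the maximum of one filtered signal, for a total cost of order $N^2\log N$. The closest work is that of Balan and Tsoukanis [1]. They keep several sorted values per filter and treat arbitrary finite groups, but their bounds require more than $N$ filters. For translations in a fixed dimension, theorem 1 replaces this number by a constant.

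The group structure is essential for this gain. Matoušek, Přívětivý and Škovroň [16] showed that arbitrary sets of $N$ points, even in the plane, require a number of fixed projections growing at least like $\log N$.

## 6. Conclusion

We have shown that the first order statistics of a bounded number of generic channels characterize a periodic signal up to translation. When all periods are allowed, the number of channels required is proportional to the dimension. On each grid the representation is stable, has linear size, and is computed in nearly linear time. The underlying fact is that, for $K\ge3$, generic banks of $K$ filters separate real signals whenever correlations up to order $K$ separate rational signals.

We have not found the exact number of channels for all planar periods, which lies between four and nine. We also give no estimate of the constant $\alpha$ and no efficient reconstruction algorithm.

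## Appendices

Appendix 1 uses theorem 4, which is proved independently in appendix 4. Appendices 3 and 5 use theorems 1 and 2.

## Appendix 1

**Proof of theorem 1**

Consider vectors $u,u'\in\mathbf C^{\hat\Gamma}$ and a finite family of spaces $E_k$ of the form (5). For $A\subset\hat\Gamma$, set
$$e(A)=\sum_k\dim(E_k\cap\mathbf C^A)-|A|.$$
We call $A$ a *core* if it maximizes $e$ and has the largest cardinality among the maximizers. Then $e(A)\ge e(\emptyset)=0$.

Let $B$ be the complement of a core $A$, and let $\bar E_k$ be the projection of $E_k$ on $\mathbf C^B$. For every nonempty $S\subset B$,
$$\sum_k\dim(\bar E_k\cap\mathbf C^S)-|S|=e(A\cup S)-e(A)<0.$$
The $\bar E_k$ are the spaces (5) of the restrictions $u_B,u'_B$. They form a thin family, so theorem 4 applies outside a core. The following lemma treats the core itself.

*Lemma. Let $A$ be a core. Suppose that:*

*(i) each $E_k$ is annihilated by a vector $H_k$, and all the coordinates of these vectors are algebraically independent over $\overline{\mathbf Q}$;*

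*(ii) $u'(\chi)=c(\chi)u(\chi)$ with $c(\chi)$ algebraic, for each $\chi\notin A$;*

*(iii) $(u_A,u'_A)$ lies in a subspace of $\mathbf C^A\times\mathbf C^A$ which is defined over $\overline{\mathbf Q}$ and has dimension at most $|A|$.*

*Then $u_A=u'_A=0$.*

Suppose that $(u_A,u'_A)\ne0$. Multiplying $u$ and $u'$ by the same nonzero scalar does not change the $E_k$. We may thus assume that one coordinate of $(u_A,u'_A)$ equals $1$ in an algebraic basis of the subspace in (iii). The field $F=\overline{\mathbf Q}(u_A,u'_A)$ then has transcendence degree at most $|A|-1$.

By (ii), a combination $\sum_n\lambda_n\big(n\cdot u'-(P_kn)\cdot u\big)$ lies in $\mathbf C^A$ if and only if
$$\sum_n\lambda_n\big(c(\chi)\chi(n)-\chi(P_kn)\big)=0\quad\text{for all }\chi\notin A\text{ with }u(\chi)\ne0.$$
These equations have algebraic coefficients, so $E_k\cap\mathbf C^A$ has a basis with coordinates in $F$. The restriction of $H_k$ to $A$ therefore satisfies $\dim(E_k\cap\mathbf C^A)$ independent linear equations over $F$.

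Let $L$ be the number of spaces $E_k$. The $L|A|$ numbers $H_k(\chi)$, $\chi\in A$, lie in a field of transcendence degree at most
$$|A|-1+L|A|-\sum_k\dim(E_k\cap\mathbf C^A)=L|A|-1-e(A)<L|A|.$$
This contradicts (i) and proves the lemma.

Now let $x,x'$ satisfy (4) for a generic bank. We apply the lemma twice.

*First step: the Fourier coefficients differ by algebraic factors.* Let $y=g_1*x$ and $y'=g_1*x'=y\circ P_1$. Take $u=\hat y$ and $u'=\hat y'$, with the two permutations $P_2,P_3$. The vectors $H_2=G_2/G_1$ and $H_3=G_3/G_1$ satisfy (i). Let $A$ be a core. Theorem 4 with two spaces gives (ii), with $|c(\chi)|=1$.

To verify (iii), let $Y$ be the space of complex signals $w$ such that
$$\widehat{w\circ P_1}(\chi)=c(\chi)\hat w(\chi)\quad\text{for all }\chi\notin A.$$
It is defined over $\overline{\mathbf Q}$ and contains $y$. A permutation preserves the norm and $|c|=1$, so Parseval's formula gives
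$$\|(\widehat{w\circ P_1})_A\|=\|\hat w_A\|\quad\text{for }w\in Y.$$
The space of pairs $\big(\hat w_A,(\widehat{w\circ P_1})_A\big)$, $w\in Y$, thus projects injectively on its first factor. It has dimension at most $|A|$ and is defined over $\overline{\mathbf Q}$, which proves (iii).

By the lemma, $\hat y$ and $\hat y'$ vanish on $A$. Dividing by $G_1$, we obtain algebraic numbers $c(\chi)$ such that
$$\hat x'(\chi)=c(\chi)\hat x(\chi)\quad\text{for every }\chi\in\hat\Gamma.\tag{7}$$

*Second step: the signals are translates.* Take $u=\hat x$ and $u'=\hat x'$, with all $K$ permutations and $H_k=G_k$. Let $A$ be a core of this new family. Condition (i) holds by genericity, and (7) gives both (ii) and (iii). Hence $\hat x$ and $\hat x'$ vanish on $A$.

Apply theorem 4 outside $A$, and denote the resulting data again by $\Omega,c,z,z'$. Since $K\ge r(\Gamma)$, there is $a\in\Gamma$ with $z'(n)=z(n+a)$. This means that $c(\chi)=\chi(a)$ on $\Omega$. Thus $\hat x'(\chi)=\chi(a)\hat x(\chi)$ on $\Omega\setminus A$, and both sides vanish elsewhere. We conclude that $x'(n)=x(n+a)$.

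## Appendix 2

**Proof of theorem 2**

Let $K$ be the stated bound, and let $z,z'$ be rational signals with the same correlations up to order $K$. If $s$ is prime to the order of $\chi$, then $\hat z(\chi^s)$ is a Galois conjugate of $\hat z(\chi)$. The support $\Omega$ of $\hat z$ therefore contains, together with $\chi$, every generator of the cyclic group $\langle\chi\rangle$.

The correlation of order two gives $|\hat z|=|\hat z'|$. By (2), the function $c=\hat z'/\hat z$ on $\Omega$ satisfies
$$c(\chi_1)\cdots c(\chi_m)=1\quad\text{if }\chi_i\in\Omega,\ \ \chi_1\cdots\chi_m=1,\ \ m\le K.\tag{8}$$
In particular $c(\chi^{-1})=c(\chi)^{-1}$.

*One cyclic subgroup.* Let $\chi\in\Omega$ have order $q$. For $t\in\mathbf Z/q$, let $\ell(t)$ be the least number of units with sum $t$, where $\ell(0)=0$.

By the Chinese remainder theorem, $\ell(t)\le2$ unless $q$ is even and $t$ is odd, in which case $\ell(t)\le3$. If $q$ is a prime power, then $\ell(t)\le2$ and one of $t,t+1$ is a unit. If $q$ is prime, $\ell(t)\le1$. In the three cases of the theorem we thus have $\ell(t)\le\ell_0$, with $\ell_0=3,2,1$ respectively, and
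$$\ell(t)+\ell(t+1)+1\le6,\ 4,\ 3\quad\text{respectively.}$$

Choose a shortest expression $t=s_1+\dots+s_\ell$ as a sum of units, and set $\varphi_\chi(\chi^t)=\prod_ic(\chi^{s_i})$. By (8),
$$\varphi_\chi(\chi^{t+1})=\varphi_\chi(\chi^t)\,c(\chi)\quad\text{for all }t.$$
Hence $\varphi_\chi$ is a character of $\langle\chi\rangle$, and it agrees with $c$ on the generators.

*The whole group.* Let $\Lambda$ be the subgroup of $\hat\Gamma$ generated by $\Omega$. For each prime $p$, its $p$-primary part $\Lambda_p$ is generated by the $p$-components of the elements of $\Omega$. The quotient of $\Lambda_p$ by its $p$-th powers has dimension at most $d$ over $\mathbf Z/p$. We can therefore select at most $d$ elements $\chi_i\in\Omega$ whose $p$-components $\theta_i$ generate $\Lambda_p$. Set
$$\varphi\Big(\prod_i\theta_i^{a_i}\Big)=\prod_i\varphi_{\chi_i}(\theta_i^{a_i}).$$
A relation $\prod_i\theta_i^{a_i}=1$ expands into a relation between at most $\ell_0d$ elements of $\Omega$. By (8), $\varphi$ is a well defined character of $\Lambda_p$.

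Let $\theta$ be the $p$-component of any $\chi\in\Omega$. Expressing $\theta$ in terms of the $\theta_i$ gives a relation between at most $\ell_0(d+1)$ elements of $\Omega$. If $N$ is a power of $p$, then $\theta=\chi$ and $\ell_0d+1$ elements suffice. In each case (8) gives $\varphi(\theta)=\varphi_\chi(\theta)$.

Taking the product over all primes, we obtain a character of $\Lambda$ which agrees with $c$ on $\Omega$. It extends to $\hat\Gamma$, so it has the form $\chi\mapsto\chi(a)$. Hence $z'(n)=z(n+a)$.

## Appendix 3

**Proof of theorem 3**

By the Tarski–Seidenberg theorem, the incomplete banks form a semialgebraic set. This set has measure zero by theorem 1, so it lies in a proper algebraic hypersurface.

For $P=(P_1,\dots,P_K)$, define the linear map
$$T_P(x,x')=\big(g_k*x'-(g_k*x)\circ P_k\big)_{1\le k\le K}.$$
The rearrangement inequality gives
$$\|\Phi(x)-\Phi(x')\|=\min_P\|T_P(x,x')\|.$$
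Taking all the $P_k$ equal to the best translation proves the upper bound in (3).

If the bank is complete, $\rho$ vanishes on $\ker T_P$. Since $\rho$ is $\sqrt2$-Lipschitz as a function of the pair $(x,x')$,
$$\rho(x,x')\le\sqrt2\ \mathrm{dist}\big((x,x'),\ker T_P\big)\le C_P\|T_P(x,x')\|$$
for some constant $C_P$. There are finitely many $P$, and the lower bound follows.

## Appendix 4

**Proof of theorem 4**

If $u=u'=0$, take $\Omega=\emptyset$ and $c=1$. We assume from now on that this is not the case.

*First step: the rational lift.* Let $U_{\mathbf Q}\subset\mathbf C^B$ be the span over $\mathbf Q$ of the two orbits. Let $U=U_{\mathbf Q}\otimes_{\mathbf Q}\mathbf C$. This is a finite dimensional complex representation of $\Gamma$. The natural map $\pi:U\to\mathbf C^B$ commutes with $\Gamma$ and is injective on $U_{\mathbf Q}$.

We regard $u$ and $u'$ as elements of $U$. Let $D_k\subset U$ be the complex span of the vectors $n\cdot u'-(P_kn)\cdot u$, so that $\pi(D_k)=E_k$. We claim that the $D_k$ form a thin family in $U$.

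For an invariant subspace $W\subset U$, set
$$e(W)=\sum_k\dim(D_k\cap W)-\dim W.$$
We have $e(W+W')+e(W\cap W')\ge e(W)+e(W')$. The sum of two maximizers is thus a maximizer, and there is a largest one, $W_*$.

The field automorphisms of $\mathbf C$ act on $U$ through the second factor. They commute with $\Gamma$, preserve dimensions, and preserve each $D_k$. They therefore preserve $W_*$. In coordinates given by a basis of $U_{\mathbf Q}$, the reduced echelon basis of $W_*$ is fixed by all these automorphisms, so it is rational.

If the family were not thin, $W_*$ would be nonzero. It would contain a nonzero vector of $U_{\mathbf Q}$, and $\pi(W_*)$ would be a nonzero invariant subspace of $\mathbf C^B$. But
$$\sum_k\dim\big(E_k\cap\pi(W_*)\big)-\dim\pi(W_*)\ \ge\ e(W_*)-e(W_*\cap\ker\pi)\ \ge\ 0,$$
which contradicts (6). The claim is proved.

*Second step: the inner product.* We construct an invariant Hermitian inner product on $U$ for which the orthogonal projections $\Pi_k$ on $D_k$ satisfy
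$$\sum_k\mathrm{tr}(\Pi_kR)<\mathrm{tr}\,R\tag{9}$$
for every nonzero positive semidefinite operator $R$ commuting with $\Gamma$. This is a variant of the minimization arguments of Kempf and Ness [14], Barthe [3], and Bennett, Carbery, Christ and Tao [4].

Start with any invariant inner product, and let $\nu=\dim U$. For positive definite $T$ commuting with $\Gamma$, let $T_k$ be the compression of $T$ to $D_k$, and set
$$f(T)=\sum_k\log\det T_k-\log\det T+\mathrm{tr}\,T.$$
We first show that $f$ attains its infimum.

Take a minimizing sequence. Each term has an orthonormal eigenbasis made of eigenvectors of $\Gamma$, with eigenvalues $a_1\le\dots\le a_\nu$. After passing to a subsequence, these bases converge. The span $W_l$ of the first $l$ limit vectors is invariant.

Let $I_k$ be the set of indices $l$ at which $\dim(D_k\cap W_l)$ increases. In the limit basis, the minor with rows $I_k$ of a basis of $D_k$ is nonzero, as one sees from an echelon basis. The Cauchy–Binet formula gives
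$$\det T_k\ge\gamma\prod_{l\in I_k}a_l$$
for all late terms of the subsequence, with a fixed $\gamma>0$.

Let $s_l$ be the number of sets $I_k$ containing $l$. Thinness gives $s_1+\dots+s_l\le l-1$. The numbers $t_l=1-s_l-1/\nu$ therefore have all their partial sums in $[0,\nu]$. Summation by parts yields $\sum_lt_l\log a_l\le\nu\log^+a_\nu$. Consequently
$$f(T)\ \ge\ \sum_l\Big(a_l-\frac1\nu\log a_l\Big)-\nu\log^+a_\nu+K\log\gamma .$$
The eigenvalues thus remain in a compact subset of $(0,+\infty)$, and $f$ has a minimizer $T$.

We now use the inner product $\langle T\cdot,\cdot\rangle$. Let $R\ne0$ be positive semidefinite for this product and commute with $\Gamma$. Differentiating $f(T+tTR)$ at $t=0$ gives
$$\sum_k\mathrm{tr}(\Pi_kR)-\mathrm{tr}\,R+\mathrm{tr}(TR)=0.$$
The operator $TR$ is nonzero and positive semidefinite for the initial product. Its trace is positive, which proves (9).

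*Third step: the moments agree.* For $m\ge1$, consider
$$M=\sum_n(n\cdot u')^{\otimes m}-\sum_n(n\cdot u)^{\otimes m}\ \in U^{\otimes m}.$$
This tensor is symmetric and invariant under $\Gamma$. The two orbits coincide modulo $D_k$, so $(I-\Pi_k)^{\otimes m}M=0$. We use this as in the link between slice rank and instability of tensors [5].

The projection $I-(I-\Pi_k)^{\otimes m}$ is at most the sum of the $m$ commuting projections which apply $\Pi_k$ to one factor. By the symmetry of $M$,
$$\|M\|^2\le m\,\|(\Pi_k\otimes I\otimes\dots\otimes I)M\|^2.\tag{10}$$
View $M$ as a linear map from the dual of $U^{\otimes(m-1)}$ to $U$, and let $R=MM^*$. This operator is positive semidefinite and commutes with $\Gamma$. Its trace is $\|M\|^2$, and the right side of (10) is $m\,\mathrm{tr}(\Pi_kR)$.

If $M\ne0$, summing (10) over $k$ and applying (9) gives $K\|M\|^2<m\|M\|^2$. Hence $M=0$ for all $m\le K$.

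*Fourth step: the rational signals.* The component of $u$ in the $\chi$-eigenspace of $U$ is
$$u_\chi=\frac1N\sum_n\chi(n)^{-1}\,n\cdot u,$$
and likewise for $u'$. Projecting the identity $M=0$ on products of eigenspaces gives
$$u_{\chi_1}\otimes\dots\otimes u_{\chi_m}=u'_{\chi_1}\otimes\dots\otimes u'_{\chi_m}\quad\text{if }\chi_1\cdots\chi_m=1,\ m\le K.\tag{11}$$

Since $u\in U_{\mathbf Q}$, an automorphism $\sigma$ of $\mathbf C$ sends $u_\chi$ to $u_{\sigma\circ\chi}$. The set $\Omega=\{\chi:u_\chi\ne0\}$ is thus stable under all $\sigma$, and in particular under $\chi\mapsto\chi^{-1}$. The same holds for $u'$.

Equation (11) with $m=2$ now shows that $u'_\chi\ne0$ exactly on $\Omega$, and that $u'_\chi=c(\chi)u_\chi$ there for some scalar $c(\chi)$. Moreover $c(\sigma\circ\chi)=\sigma(c(\chi))$. The values of $z$ and $z'$ are therefore fixed by all $\sigma$, so they are rational. By (11) and (2), their correlations agree up to order $K$. This proves (b).

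The numbers $c(\chi)=\hat z'(\chi)$, $\chi\in\Omega$, are algebraic, and the correlation of order two gives $|c(\chi)|=1$. Set $c=1$ outside $\Omega$. Applying $\pi$ to the components $u_\chi$ and $u'_\chi$ proves (a).

## Appendix 5

**Proof of theorem 5**

On signals of period $M$, the filter $g_k$ acts through its periodization on $(\mathbf Z/M)^d$. The periodized coefficients are independent random variables with densities. With probability one, the periodized bank is thus generic for every $M$. Two periodic signals have a common period, so theorems 1 and 2 prove the first assertion.

Modifying $g_k(0)$ does not change the periodized coefficients at nonzero points of $(\mathbf Z/M)^d$. For filters of sum zero, these coefficients correspond to the values $G_k(\chi)$, $\chi\ne1$, through an invertible linear map with algebraic entries. These values are therefore algebraically independent.

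For each $M$, replace the $K$ values $G_k(1)$ by real numbers which make the bank generic. This has no effect on signals of mean zero. We apply theorem 1 to the two signals after subtracting their means.

## Appendix 6

**Proof of theorem 6**

(a) Call the filters $g_0,\dots,g_d$, and choose distinct odd primes $p_0,\dots,p_d$. Let $s_i(n)=(-1)^{n_i}$ for $1\le i\le d$, and $s_0=s_1\cdots s_d$. Define
$$x(n)=\sum_{i=0}^d s_i(n)\cos\Big(\frac{2\pi n_1}{p_i}+\varphi_i\Big).$$
Let $x'$ be obtained by replacing $s_0$ by $-s_0$.

Each term is a pure sinusoid, so a filter changes only its amplitude and phase. Choose $\varphi_k$ so that $g_k$ maps the term of index $k$ to a multiple of $s_k(n)\sin(2\pi n_1/p_k)$.

For $n$ uniform in a period, $g_k*x$ has the form $\sum_is_iY_i$, where $Y_i$ depends only on $n_1$ modulo $p_i$. By the Chinese remainder theorem, the $Y_i$ are independent of each other and of the signs. The law of $Y_k$ is symmetric, so its sign can be deleted without changing the law of the sum. The remaining $d$ signs are independent and uniform, both for $x$ and for $x'$. The histograms therefore agree for every $k$.

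The frequencies of the terms have the distinct orders $2p_i$. If $x'(n)=x(n+a)$, then $s_i(a)\exp(2\pi\sqrt{-1}\,a_1/p_i)$ equals $1$ for $i\ge1$ and $-1$ for $i=0$. Raising these identities to the odd powers $p_i$ gives $s_1(a)=\dots=s_d(a)=1$ and $s_0(a)=-1$. This is impossible.

(b) By considering signals which depend only on $n_1$, we may assume that $d=1$.

Suppose first that one filter vanishes at a nonzero frequency $\omega$. If both do, a sinusoid of this frequency cannot be distinguished from zero. Otherwise, take the two sinusoids whose outputs through the other filter are $\cos(\omega n+\varphi)$ and $\cos(\omega n-\varphi)$, with $\varphi/\pi$ irrational. These outputs are reflections of each other but are not translates.

In the remaining case, both filters act as invertible elements of the convolution algebra of signals of mean zero. We write its product by juxtaposition. After replacing $x$ by $g_1x$, the two filters become the identity and an invertible element $h$.

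The map $(\tau y)(n)=y(2n)$ is an automorphism of this algebra, and it preserves histograms. Let
$$y=(h\,\tau^{-1}h)^{-1},\qquad y'=\tau y.$$
Then $hy'=(\tau h)^{-1}=\tau^2(hy)$, so both histograms agree. We are done unless $y'$ is a translate of $y$.

If it is, then $\tau^2h$ is a translate of $h$. For every $w$, the signal $h\,\tau^2w$ is then a translate of $\tau^2(hw)$, so $w$ and $\tau^2w$ have the same two histograms. For $w=\delta_0-\delta_1$ they are not translates, since $4\ne1$ modulo $p$.

(c) On $(\mathbf Z/5L)^d$, let
$$x=\delta_0+\delta_{(L,0,\dots,0)},\qquad x'=\delta_0+\delta_{(2L,0,\dots,0)}.$$
Then $\rho(x,x')=\sqrt2$. If a filter is supported in $\|n\|_\infty<L/2$, each output consists of two disjoint copies of the filter, and the histograms agree. For summable filters, truncation shows that $\|\Phi(x)-\Phi(x')\|$ tends to zero as $L$ increases.

(d) There is a nonzero real even trigonometric polynomial $Q$ such that
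$$\int_{[-\pi,\pi]^d}Q(\omega)\,|G_k(\omega)|^2\,d\omega=0\quad\text{for all }k,$$
because these are finitely many linear conditions. For small $t>0$, the centered Gaussian fields with power spectra $1$ and $1+tQ$ have different laws. Their channels are centered Gaussian with the same variances, and hence have the same marginal distributions.

## References

[1] R. Balan and E. Tsoukanis, "G-invariant representations using coorbits: injectivity properties," arXiv:2310.16365, 2023.

[2] R. Balan and E. Tsoukanis, "G-invariant representations using coorbits: bi-Lipschitz properties," arXiv:2308.11784, 2023.

[3] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

[4] J. Bennett, A. Carbery, M. Christ and T. Tao, "The Brascamp–Lieb inequalities: finiteness, structure and extremals," *Geom. Funct. Anal.*, vol. 17, 2008.

[5] J. Blasiak, T. Church, H. Cohn, J. Grochow, E. Naslund, W. Sawin and C. Umans, "On cap sets and the group-theoretic approach to matrix multiplication," *Discrete Analysis*, 2017.

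[6] J. Cahill, J. Iverson, D. Mixon and D. Packer, "Group-invariant max filtering," *Found. Comput. Math.*, vol. 25, 2025.

[7] W. R. Casper and B. Orozco, "Reconstructing rational functions on finite abelian groups with higher autocorrelations," preprint.

[8] C. Chubb and J. Yellott, "Every discrete, finite image is uniquely determined by its dipole histogram," *Vision Res.*, vol. 40, 2000.

[9] N. Dym and S. Gortler, "Low-dimensional invariant embeddings for universal geometric learning," *Found. Comput. Math.*, vol. 25, 2025.

[10] F. A. Grünbaum and C. C. Moore, "The use of higher-order invariants in the determination of generalized Patterson cyclotomic sets," *Acta Cryst. A*, vol. 51, 1995.

[11] D. Heeger and J. Bergen, "Pyramid-based texture analysis/synthesis," *Proc. SIGGRAPH*, 1995.

[12] B. Julesz, "Visual pattern discrimination," *IRE Trans. Information Theory*, vol. 8, 1962.

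[13] B. Julesz, "Textons, the elements of texture perception, and their interactions," *Nature*, vol. 290, 1981.

[14] G. Kempf and L. Ness, "The length of vectors in representation spaces," *Lecture Notes in Math.*, vol. 732, 1979.

[15] S. G. Mallat, "A theory for multiresolution signal decomposition: the wavelet representation," Tech. Rep. MS-CIS-87-22, University of Pennsylvania, 1987.

[16] J. Matoušek, A. Přívětivý and P. Škovroň, "How many points can be reconstructed from k projections?," *SIAM J. Discrete Math.*, vol. 22, 2008.

[17] L. Pebody, "The reconstructibility of finite abelian groups," *Combin. Probab. Comput.*, vol. 13, 2004.

[18] J. Portilla and E. Simoncelli, "A parametric texture model based on joint statistics of complex wavelet coefficients," *Int. J. Computer Vision*, vol. 40, 2000.

[19] S. C. Zhu, Y. Wu and D. Mumford, "Filters, random fields and maximum entropy (FRAME): towards a unified theory for texture modeling," *Int. J. Computer Vision*, vol. 27, 1998.
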